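# Rapid Mixing Does Not Suffice for Learning to Sample from Censored Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moitra, Mossel and Sandon showed that one can efficiently learn to sample from a censored Ising model with small weights, up to earthmover distance $\epsilon n$. We show that small weights cannot be replaced by decay of correlations and rapid mixing. Everywhere beyond the tree uniqueness threshold, we construct two bounded degree Ising models in which distant spins are exactly independent and Glauber dynamics mixes in $O(n\log n)$ steps. If planted noisy 3-XOR is hard for nondeterministic tests, then no efficient algorithm learns to sample from their visible vertices, even if it knows the parameters of both models. Assuming only one-way functions, we also prove hardness for bounded degree models with polynomial mixing time.

## 1 Introduction

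There is a simple way to generate new samples from an unknown Ising model of bounded degree and bounded weights: estimate the parameters [KM17] and run Glauber dynamics. This succeeds whenever the dynamics mixes rapidly. When some vertices are censored, the parameters are no longer identifiable. Moitra, Mossel and Sandon [MMS21] therefore asked only for an algorithm that *learns to sample*, that is, one whose output distribution given its training data is close to the truth.

They describe the high temperature regime by three features: small weights, absence of long range correlations, and rapid mixing. Their algorithm uses the first. If the degrees are at most $d$, the weights and biases are at most $b$, and $bd<1/2$, it reaches earthmover distance $\epsilon n$ in polynomial time for every fixed $\epsilon>0$. It is natural to ask whether the other two features would be enough, as they are without censoring.

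Existing lower bounds do not answer this. Hardness of learning a generator has been derived from pseudorandom functions [KMR+94, MMS21] and from signatures [DDS12]. These arguments show that the learner cannot find a new point of the support, and to survive $\epsilon n$ errors they need the points to be far apart. Risteski and Vuong [RV26] prove hardness for fully observed Ising models whose parameters can be learned efficiently, so their models cannot mix rapidly. Other results concern distinguishing two censored models [BMV08], returning the parameters of a model [MMS21], or statistical query algorithms [CLL22, KZN+26]. The work closest to our example is that of Chen, Li, Li and Meka [CLLM22]. They use local pseudorandom generators to show that fooling all efficient discriminators does not imply closeness in Wasserstein distance. This invalidates a training criterion, but it does not rule out a learner.

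### 1.1 Our Contributions

We show that the answer is no, even for the strongest forms of the two features: correlations of bounded range and a dimension-free log-Sobolev inequality.

In such a model, any two events of constant probability are within Hamming distance $O(\sqrt n)$ of each other. The support does not split into distant clusters, so we need a different kind of reduction. Ours uses entropy. A learner trained on uniform data must produce a sampler with high entropy, while a learner trained on data from a low entropy distribution must not. High entropy of a sampler has a short certificate. A learner therefore gives a nondeterministic test for randomness, even if it never finds out which distribution it was given.

This argument needs pseudorandomness against nondeterministic tests, which is stronger than the usual assumption. We complement it with a result that uses only one-way functions, as in [MMS21]. There the mixing time is polynomial rather than optimal, and the weights are logarithmic.

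### 1.2 Terminology

The *Ising model* with edge weights $M$ and biases $\theta$ gives $x\in\{-1,1\}^n$ probability proportional to $\exp(\theta\cdot x+\sum_{u<v}M_{u,v}x_ux_v)$. Its marginal on a set $S$ of *visible* vertices is a *censored Markov random field* (CMRF). We write $m=|S|$, and $U$ for the uniform distribution on $\{-1,1\}^m$. The *earthmover distance* $W(P,Q)$ is the least expected Hamming distance in a coupling of $P$ and $Q$.

**Definition 1.** A *learner* is a Boolean circuit $A(x,r)$ that takes samples $x=(x_1,\dots,x_T)$ from $\{-1,1\}^m$ and uniform random bits $r$, and outputs a point of $\{-1,1\}^m$. Let $Q_x$ be the distribution of its output for fixed $x$. Its *error* on $P$ is $\mathbb E_{x\sim P^T}\,W(Q_x,P)$. Its *size* counts its gates, inputs and outputs.

**Remark 2.** This is the error measure of [MMS21]. An algorithm with running time $t$ gives a learner of size $\mathrm{poly}(t,m)$. Since learners are circuits, they may depend arbitrarily on the family of models to be learned.

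A step of *Glauber dynamics* resamples a random coordinate given the others. The *mixing time* is the number of steps needed to reach total variation distance $1/4$ from every starting point. Let $x^V$ be $x$ with the coordinates in $V$ flipped, and let $\nabla_vf(x)=f(x)-f(x^{\{v\}})$. A distribution satisfies the *log-Sobolev inequality* with constant $C$ if, for every $f$,
$$\mathrm{Ent}(f^2):=\mathbb E f^2\log f^2-\mathbb Ef^2\log\mathbb Ef^2\le C\sum_v\mathbb E(\nabla_vf)^2 .$$

A nondeterministic circuit accepts an input if some witness makes it output $1$. The following notion is due to Rudich [Rud97].

**Definition 3.** A distribution $P$ *fools nondeterministic circuits of size $t$* if every such circuit $\mathcal C$ satisfies
$$\mathbb P_{y\sim U}[\mathcal C\text{ accepts }y]-\mathbb P_{y\sim P}[\mathcal C\text{ accepts }y]\le 1/t .$$

The inequality is one-sided: it says that being random cannot be certified.

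For a 3-uniform hypergraph $F$ on $[N]$, let $\mathrm{XOR}_{F,\rho}$ be the distribution of $(e_a\prod_{i\in a}\sigma_i)_{a\in F}$. Here $\sigma\in\{-1,1\}^N$ is uniform and the $e_a$ are independent signs with mean $\rho$.

**Assumption 4.** There is $\rho\in(0,1)$ such that the following holds for every constant $\Delta$. There are a constant $D$ and, for all large $N$, 3-uniform hypergraphs $F_N$ on $[N]$ with at least $\Delta N$ edges and maximum degree at most $D$, such that $\mathrm{XOR}_{F_N,\rho}$ fools nondeterministic circuits of size $t(N)=N^{\omega(1)}$. In the *exponential form* of the assumption, $t(N)=2^{\Omega(N)}$.

**Remark 5.** The natural candidate is a random hypergraph with $2\Delta N$ edges, from which the edges at vertices of large degree are deleted. Against ordinary circuits, this is the sparse noisy parity assumption originating with Alekhnovich [Ale03]. Against nondeterministic circuits, it is the planted counterpart of the conjecture that Feige's hypothesis [Fei02] holds for nondeterministic refutations (see [Bar12]). The best known such refutations need about $N^{1.4}$ constraints [FKO06], and at constant density sum-of-squares proofs need linear degree [Sch08]. We do not know whether the ordinary assumption suffices for our main theorem.

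### 1.3 Main Result

**Theorem 6 (informal).** *Let $d\ge3$ and $(d-1)\tanh b>1$. Under Assumption 4 there is $\epsilon>0$ such that no polynomial time algorithm learns to sample, with error $\epsilon n$, from CMRFs with degree at most $d$ and weights at most $b$. This holds even if correlations have bounded range, the mixing time is $O(n\log n)$, and the model is one of two known candidates.*

The precise statement is Theorem 10. The condition on $b$ says that we are beyond the uniqueness threshold of the $d$-regular tree. When $(d-1)\tanh b<1$, correlations decay on every graph of degree $d$ and under every conditioning [ZLB11]. Thus, apart from the critical point, the theorem covers all parameters at which decay of correlations is an additional hypothesis.

Theorem 18 gives our result from one-way functions. There the error is $(1/2-o(1))m$ and a constant fraction of the vertices are visible.

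## 2 Glauber Dynamics for Locally Generated Models

Our models violate Dobrushin's condition. They mix rapidly because they are local functions of independent random variables. The two lemmas of this section are standard comparison arguments in the style of [DS96], and we prove them in Appendix A.

**Lemma 7.** *Let $\pi$ be an Ising model with degrees at most $d$ and weights and biases in $[-b,b]$. Let $Y,Y'$ be random configurations that agree outside a fixed set $V$ with $|V|\le R$, and suppose that $\mathbb P[Y=x]\le\Lambda\pi(x)$ for all $x$. Then for every $f$,*
$$\mathbb E(f(Y)-f(Y'))^2\le \Lambda R\,2^Re^{2b(d+1)R}\sum_{v\in V}\mathbb E_\pi(\nabla_vf)^2 .$$

**Definition 8.** An Ising model $X$ on a graph $G$ is *$R$-locally generated* if there are independent random variables $\xi_j$ and connected vertex sets $V_j$ such that:

- each $X_v$ is a function of the $\xi_j$ with $v\in V_j$;
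- each $V_j$ has at most $R$ vertices, and each vertex lies in at most $R$ of the sets;
- each value that $\xi_j$ can take has probability at least $1/R$.

**Lemma 9.** *Let $X$ be $R$-locally generated, with degrees at most $d$ and weights and biases in $[-b,b]$. There is $C=C(R,b,d)$ such that:*

1. *The spins on any two sets at distance more than $C$ in $G$ are independent.*
2. *The model satisfies the log-Sobolev inequality with constant $C$, and its mixing time is at most $Cn\log n$. The same is true of each of its marginals.*

## 3 Hardness of learning optimally mixing CMRFs

The goal of this section is the following theorem.

**Theorem 10.** *Let $d\ge 3$ and $(d-1)\tanh b>1$, and suppose Assumption 4 holds. There are constants $\epsilon,C>0$ with the following property. For all large $N$, there is a graph on $n=\Theta(N)$ vertices with degrees at most $d$, a set $S$ of $\Theta(n)$ visible vertices, and two Ising models $I_0,I_1$ on this graph with zero biases and weights in $[-b,b]$, such that:*

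- *both models satisfy conclusions 1 and 2 of Lemma 9 with constant $C$;*
- *every learner with error at most $\epsilon n$ on both CMRFs has size $\Omega(\sqrt{t(N)})$.*

*In particular the size is $n^{\omega(1)}$, and it is $2^{\Omega(n)}$ under the exponential form of the assumption.*

We first turn a learner into a nondeterministic test. We then build gadgets for the equations and the variables of a 3-XOR instance, and assemble them.

### 3.1 Learning to sample certifies entropy

The next theorem is unconditional and is not specific to Ising models. Its hashing step follows Goldwasser and Sipser [GS86]; see also the work on entropy approximation in [GSV99].

**Theorem 11.** *For every $\gamma\in(0,1)$ there is $\epsilon_0>0$ such that the following holds for large $m$. Let $P$ be a distribution on $\{-1,1\}^m$ with $P(B)\ge0.999$ for some set $B$ of size at most $2^{(1-\gamma)m}$. Suppose a learner of size $t$ has error at most $\epsilon_0m$ on both $P$ and $U$. Then some nondeterministic circuit of size $O(t^2)$ has acceptance probability at least $1/(2t)$ greater under $U$ than under $P$.*

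*Proof.* Choose $\alpha\in(0,1/2)$ with binary entropy at most $\gamma/4$, and let $\epsilon_0=\alpha/1000$. For a set $E$, let $E^+$ be the set of points within distance $\alpha m$ of it. Then $|E^+|\le2^{\gamma m/4}|E|$. Markov's inequality, applied to an optimal coupling of two distributions $\mu$ and $\nu$, gives
$$\mu(E)\le\nu(E^+)+\frac{W(\mu,\nu)}{\alpha m}.\tag{1}$$

Let the learner $A$ use $T\le t$ samples and $R$ random bits. By adding unused bits we may assume $R\ge m+5$. Put $\ell=\lfloor(1-\gamma/2)m\rfloor$ and identify signs with bits. Choose independent uniformly random affine maps
$$h:\mathbb F_2^m\to\mathbb F_2^\ell,\qquad g:\mathbb F_2^R\to\mathbb F_2^{R-\ell-5}.$$
Call $r$ a *witness* for the samples $x$ if $g(r)=0$ and $h(A(x,r))=0$, and accept $x$ if it has a witness. Each fixed $r$ is a witness with probability $2^{5-R}$.

*Samples from $P$.* Fix $x$. If it is accepted, then either $h$ vanishes somewhere on $B^+$, or some witness has its output outside $B^+$. By a union bound and (1), this has probability at most
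$$2^{-\ell}|B^+|+32\,(1-Q_x(B^+))\le2^{1-\gamma m/4}+32\left(0.001+\frac{W(Q_x,P)}{\alpha m}\right).$$
Averaging over $x\sim P^T$, the acceptance probability is at most $0.064+o(1)$.

*Samples from $U$.* Let $H_x=\{y:Q_x(y)>2^{-\ell-5}\}$. This set has at most $2^{\ell+5}$ points, so (1) gives
$$Q_x(H_x)\le 2^{5-\gamma m/4}+\frac{W(Q_x,U)}{\alpha m}.$$
For large $m$ the right side has mean at most $0.002$. Hence $Q_x(H_x)\le1/2$ with probability at least $0.996$.

Fix such an $x$, and let $Z$ count the witnesses whose output is not in $H_x$. Then $\mathbb EZ\ge16$. If $r$ and $r'$ have different outputs, the events that they are witnesses are independent. If $r$ has its output outside $H_x$, then at most $2^{R-\ell-5}$ other strings have the same output. Given that $r$ is a witness, each of them is one with probability $2^{-(R-\ell-5)}$. Therefore $\mathrm{Var}\,Z\le2\,\mathbb EZ$, and Chebyshev's inequality gives $\mathbb P[Z=0]\le1/8$. The acceptance probability is thus at least $0.87$.

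The two acceptance probabilities differ by more than $1/2$. Change the samples from $U$ to $P$ one at a time. At some position, the acceptance probability falls by at least $1/(2T)$. By averaging, we can fix $g$, $h$ and the other samples so that this drop is preserved. The desired circuit places its input in the remaining position, guesses $r$, and checks that $r$ is a witness. It evaluates $A$ and two affine maps, so its size is $O(t^2)$. ∎

### 3.2 Parity gadgets of degree three

The parity gadget of [MMS21] is a signed $K_{4,4}$ whose signs form a Hadamard matrix. We lower its degree by replacing its vertices with trees, in a way that keeps its symmetries.

**Definition 12.** Let $i,j$ range over $\mathbb F_2^2$, with first coordinates $i_1,j_1$. The graph $J$ has the 24 vertices $z_i,r_i,v_{i,0},v_{i,1},u_{j,0},u_{j,1}$. The edges
$$z_ir_i,\qquad r_iv_{i,0},\qquad r_iv_{i,1},\qquad u_{j,0}u_{j,1}$$
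have a common weight $w$. For each pair $(i,j)$ there is also an edge between $v_{i,j_1}$ and $u_{j,i_1}$, of weight $(-1)^{i\cdot j}b$. The four vertices $z_i$ are the *terminals*.

The graph is connected. The terminals have degree one and all other vertices have degree three. Let $\Psi(z)$ be the total Ising weight of the configurations with terminal values $z$.

**Lemma 13.** *For every $b>0$ there are $w\in(0,b]$ and $\delta_0>0$ with the following property. For each $\delta\in[0,\delta_0]$, the weight of the edge at one terminal can be reset to a value in $[-w,w]$ so that $\Psi(z)$ is proportional to $1+\delta\prod_iz_i$.*

*Proof.* For $c\in\mathbb F_2^2$, consider the substitution of spins
$$z_i\to(-1)^{i\cdot c}z_i,\quad r_i\to(-1)^{i\cdot c}r_i,\quad v_{i,h}\to(-1)^{i\cdot c}v_{i,h+c_1},\quad u_{j,h}\to u_{j+c,h}.$$
It permutes the terms of weight $w$ in the energy, and it sends the term for $(i,j)$ to the term for $(i,j+c)$. So it preserves the energy, as does flipping all spins. On the terminals, these maps realize all eight ways of flipping an even number of signs. Hence $\Psi(z)=\Psi_0+\Psi_1\prod_iz_i$, with $\Psi_0>0$.

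Normalize the factor of each edge $xx'$ of weight $w$ to be $1+\tau xx'$, where $\tau=\tanh w$. Then $\Psi_1$ is a polynomial in $\tau$. At $\tau=1$ these edges force equality, and $\Psi(z)$ is a positive multiple of
$$\prod_j\cosh\Big(b\sum_i(-1)^{i\cdot j}z_i\Big).$$
This equals $\cosh 4b$ when all $z_i=1$, and $\cosh^42b$ when exactly one $z_i$ is $-1$. The difference is $\sinh^42b\neq0$. So $\Psi_1$ is a nonzero polynomial, and we can choose $w\in(0,b]$ at which it does not vanish.

Resetting the weight at one terminal to $w'$ leaves $\Psi_0$ unchanged and multiplies $\Psi_1$ by $\tanh w'/\tanh w$. We can therefore take $\delta_0=|\Psi_1|/\Psi_0$. ∎

### 3.3 Variable gadgets beyond the uniqueness threshold

Each variable will occur in many more than $d$ equations. As in Sly's reduction [Sly10], we represent it by a graph with long range order. It is important that the correlation $\lambda$ below does not depend on $D$.

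**Lemma 14.** *Let $d\ge3$ and $(d-1)\tanh b>1$. There is $\lambda>0$ such that the following holds for every $D$. There is a connected graph $K$ with degrees at most $d$, a root $o$, and $D$ distinct vertices of degree at most $d-1$, called ports, such that the Ising model on $K$ with all weights $b$ and zero biases satisfies $\mathbb E[X_oX_v]\ge\lambda$ for every port $v$.*

*Proof.* Let $p=\tanh b$. On any finite graph, $\mathbb E[X_oX_v]$ is the probability that $o$ and $v$ are connected in the random-cluster model with parameters $1-e^{-2b}$ and $2$. That model dominates bond percolation with parameter $p$ [Gri06, Theorems 1.16 and 3.21]. So it suffices to bound connection probabilities in percolation.

Fix $p'$ with $1/(d-1)<p'<p$, and take a sequence of $d$-regular expanders with girth tending to infinity. Let $L$ denote the number of vertices. By [ABS04, Theorem 3.2] there is $c>0$ such that percolation with parameter $p'$ has a component of size at least $cL$ with probability tending to one. Thus, for large $L$,
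$$\sum_{o\ne v}\mathbb P[o\leftrightarrow v]\ge c^2L^2/2 .$$

Generate this percolation in two stages. First keep each edge with probability $p'/p$, obtaining a graph $K'$. Then percolate on $K'$ with parameter $p$.

A simple path from $o$ to $v$ uses only one edge at $v$. So for some edge $e$ at $v$, the probability that $o$ and $v$ are connected without using $e$ is at least $\mathbb P[o\leftrightarrow v]/d$. This event is independent of whether $e\in K'$. Therefore
$$\mathbb P[o\leftrightarrow v,\ \deg_{K'}v<d]\ge\frac{1-p'/p}{d}\,\mathbb P[o\leftrightarrow v].$$

Put $\lambda=(1-p'/p)c^2/(4d)$. By averaging, we can fix $K'$ and $o$ so that
$$\sum_{v:\ \deg_{K'}v<d}\mathbb P[o\leftrightarrow v\mid K']\ge2\lambda L.$$
At least $\lambda L$ of the terms are at least $\lambda$. Take $L\ge D/\lambda$, and let $K$ be the component of $o$ in $K'$. ∎

### 3.4 The two models

*Proof of Theorem 10.* Take $\rho$ from Assumption 4, $\delta_0$ from Lemma 13, and $\lambda$ from Lemma 14. Set
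$$\delta=\min(\delta_0,\rho),\qquad\beta=\delta\lambda^3,\qquad\Delta=16/\beta^2.$$
Let $F=F_N$ and $D$ be given by the assumption for this $\Delta$, and let $m=|F|$. Let $K$ be the graph of Lemma 14 with $D$ ports.

Take a copy $K_i$ of $K$ for each $i\in[N]$ and a copy $J_a$ of $J$ for each $a\in F$. For each $i\in a$, identify one terminal of $J_a$ with a port $p(i,a)$ of $K_i$, using no port twice. The fourth terminal is visible, and we call its spin $y_a$. All other vertices are censored. The graph has degrees at most $d$ and has $n=N|K|+21m=\Theta(m)=\Theta(N)$ vertices. In $I_1$ the parity gadgets have parameter $\delta$, and in $I_0$ they have parameter $0$.

*Correlations and mixing.* Let $J_a^\circ$ consist of the 21 vertices of $J_a$ that are not ports. By Lemma 13, summing the weight of $J_a$ over the spins in $J_a^\circ$ gives a constant, because the sum over $y_a$ cancels the parity term. So in both models the copies $K_i$ are independent, each with the distribution in Lemma 14. Given these copies, the sets $J_a^\circ$ are independent, and the distribution on $J_a^\circ$ depends only on its three ports.

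Let $\xi_i$ be the configuration on $K_i$, and let $V_i=K_i\cup\bigcup_{a\ni i}J_a^\circ$. Let $\xi_a$ be a table of independent samples of $J_a^\circ$, one for each of the eight settings of its ports, and let $V_a=J_a^\circ$. These variables show that both models are $R$-locally generated, with $R$ independent of $N$. Lemma 9 gives the first claim.

*The visible distributions.* Under $I_0$ the visible distribution is $U$. Let $P$ be the visible distribution under $I_1$. Let $\sigma_i$ be the spin at the root of $K_i$, and let $\nu_{i,a}=\sigma_iX_{p(i,a)}$. Each $K_i$ is symmetric under flipping all its spins, so $\sigma$ is uniform and independent of $\nu$. By Lemma 13, a sample of $P$ can be written as
$$y_a=\Big(e_a\prod_{i\in a}\sigma_i\Big)\cdot\Big(e'_a\prod_{i\in a}\nu_{i,a}\Big),\tag{2}$$
where the $e_a$ and $e'_a$ are independent signs with means $\rho$ and $\delta/\rho$. Thus $y$ is the coordinatewise product of a sample of $\mathrm{XOR}_{F,\rho}$ and an independent sign vector.

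*A small set of high probability.* By (2), each variable $y_a\prod_{i\in a}\sigma_i$ has mean at least $\beta$, and two such variables are independent when their hyperedges are disjoint. Their sum therefore has variance at most $3Dm$. By Chebyshev's inequality, $P(B)=1-o(1)$ for
$$B=\Big\{y:\ \sum_ay_a\prod_{i\in a}\sigma_i\ge\beta m/2\ \text{ for some }\sigma\in\{-1,1\}^N\Big\}.$$
Hoeffding's inequality and $N\le\beta^2m/16$ give $U(B)\le2^Ne^{-\beta^2m/8}\le2^{-\beta^2m/16}$.

*Hardness.* Apply Theorem 11 with $\gamma=\beta^2/16$, and choose a constant $\epsilon>0$ with $\epsilon n\le\epsilon_0m$. A learner of size $t$ with error at most $\epsilon n$ on both CMRFs gives a nondeterministic circuit of size $O(t^2)$ with advantage at least $1/(2t)$ against $P$.

Multiplication by a sign vector preserves $U$. So, by averaging, we can fix the second factor in (2) and obtain a circuit with at least the same advantage against $\mathrm{XOR}_{F,\rho}$. By Assumption 4, $t=\Omega(\sqrt{t(N)})$. ∎

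**Remark 15.** The obstacle is purely computational, since membership of a single sample in $B$ identifies the model with probability $1-o(1)$. Also, Glauber dynamics on the visible vertices alone, which is the chain that the algorithm of [MMS21] imitates, mixes in $O(n\log n)$ steps. What that algorithm relies on is decay of correlations *after conditioning on visible vertices*. Theorem 10 shows that unconditioned decay is no substitute.

**Remark 16.** Other assumptions can replace 3-XOR if $b$ and $d$ are allowed to be large constants. Take any generator from $N$ to $2N$ bits that fools polynomial size nondeterministic circuits, in which each output reads $O(1)$ inputs and each input is read $O(1)$ times. Flip each output with probability $0.01$. Lemma 19 below realizes the result as the visible part of a locally generated model with bounded degrees and weights, and Theorem 11 applies with $\gamma=1/3$.

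**Remark 17.** No assumption is needed against statistical query learners. These receive expectations of functions $q:\{-1,1\}^m\to[-1,1]$ up to an adversarial error $\tau$, and then output a distribution.

Take $\rho=1/2$, and take $F$ so that no nonempty set of fewer than $cN$ edges covers every vertex an even number of times. By a standard union bound, the hypergraphs of Remark 5 have this property for some $c>0$. Then (2) shows that every nonempty parity has bias at most $2^{-cN}$ under $P$. Changing the signs of the edges at visible vertices realizes every shift $P_\zeta$ of $P$ by a sign vector $\zeta$, and preserves the conclusions of Lemma 9. By Parseval's identity,
$$\mathbb E_\zeta(\mathbb E_{P_\zeta}q-\mathbb E_Uq)^2\le4^{-cN}.$$
So for $2^{cN/2}$ queries with $\tau=2^{-cN/2}$, the exact answers for $U$ are valid answers for $P_\zeta$ with probability $1-o(1)$. Since (1) gives $W(P_\zeta,U)=\Omega(n)$, the learner has error $\Omega(n)$ on one of these models.

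## 4 Polynomial mixing and one-way functions

We now show that the lower bound of [MMS21] for general CMRFs persists for models that mix in polynomial time.

**Theorem 18.** *Suppose one-way functions secure against polynomial size circuits exist. Then there are families $\mathcal I_k$ of CMRFs with $n=\mathrm{poly}(k)$ vertices, $m=\Omega(n)$ visible vertices, degrees $O(1)$, weights and biases $O(\log n)$, and underlying Ising models of mixing time $n^{O(1)}$, with the following property. Every polynomial size sequence of learners has error at least $(1/2-o(1))m$ on some member of $\mathcal I_k$.*

The implied constants in the description of $\mathcal I_k$ do not depend on the learner. In particular, the learner may run for much longer than the mixing time.

As in [MMS21], we encode a circuit for a pseudorandom function. Two new issues arise. First, the dynamics must be able to undo the computation, which we arrange with a clock. Second, with logarithmic weights the gates fail with inverse polynomial probability. The learner will see many failures, and we must make sure that they do not reveal the key.

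### 4.1 Clocked circuits

We use the known fact that censored spins can represent any local interaction exactly [MCPZ13, BKM19]. Appendix B proves it with the bounds we need.

**Lemma 19.** *Fix $q$, and let $\phi:\{-1,1\}^q\to[-\Lambda,\Lambda]$ with $\Lambda\ge1$. Then $e^\phi$ is proportional to the marginal of an Ising model with $2^q-1$ additional spins, no two of them adjacent, and with weights and biases $O(\Lambda)$.*

Our circuits are sequences of $s\ge8$ gates with values in $\{0,1\}$. Each gate is a fair coin or a function of at most two earlier gates, and each is read by at most two later gates.

**Definition 20.** The *clocked evaluation* of a circuit is given by $c_0=1$ and
$$c_t=c_{t-1}\oplus e'_t,\qquad v_t=(c_t\wedge g_t)\oplus e_t\qquad(1\le t\le s).$$
Here $g_t$ is the result of applying gate $t$ to the earlier values $v_1,\dots,v_{t-1}$. The $e_t$ and $e'_t$ are independent bits with mean $s^{-2}$, and those equal to $1$ are called *faults*.

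The interpolation in the next proof is in the spirit of the walk on partial solutions of Sinclair and Jerrum [SJ89].

**Lemma 21.** *The distribution of $(c_t,v_t)_{t\le s}$ is a marginal of an Ising model with $O(s)$ vertices, degrees $O(1)$, weights and biases $O(\log s)$, and mixing time $s^{O(1)}$. The implied constants are absolute.*

*Proof.* The distribution is a product of $2s$ conditional probabilities. Each involves at most four bits and takes values in $[s^{-2},1]$, and each bit occurs in at most three of them. Applying Lemma 19 to each factor gives a model $\pi$ with the stated size, degrees and weights. Call the new spins *auxiliary*. They are independent given the original bits.

Draw one clocked evaluation, and an independent uniform number in $[0,1]$ for each auxiliary spin. Define $X^{(t)}$ by keeping $c_j,v_j$ for $j\le t$ and setting the later bits to $0$. Then set each auxiliary spin according to its conditional distribution, using its uniform number. These configurations have the following properties.

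- $X^{(s)}$ has distribution $\pi$, and $X^{(0)}$ has independent coordinates.
- $X^{(t)}$ and $X^{(t-1)}$ agree outside a fixed set of $O(1)$ vertices.
- The distribution of $X^{(t)}$ is at most $2s^2\pi$.

For the last property, condition on the first $t$ steps of the evaluation. The bit $c_{t+1}$ is $0$ with probability at least $s^{-2}$. If there are no further faults, which has probability at least $1/2$, then all the remaining bits are $0$.

Write $\mathcal D(f)=\sum_v\mathbb E_\pi(\nabla_vf)^2$. The Efron–Stein inequality gives $\mathrm{Var}\,f(X^{(0)})\le2s^2\mathcal D(f)$. Lemma 7 gives $\mathbb E(f(X^{(t)})-f(X^{(t-1)}))^2\le s^{O(1)}\mathcal D(f)$. By the triangle inequality in $L^2$,
$$\mathrm{Var}_\pi f\le s^{O(1)}\mathcal D(f).$$
Glauber dynamics makes each single flip with probability at least $s^{-O(1)}$, so its spectral gap is at least $s^{-O(1)}$. Its eigenvalues are nonnegative and $\log(1/\min_x\pi(x))=O(s\log s)$, so the mixing bound follows. ∎

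### 4.2 Hiding the key in the presence of faults

By [HILL99, GGM86], there is a pseudorandom family $f_\kappa:\{0,1\}^k\to\{0,1\}^k$ with key $\kappa$. We protect its evaluation by majority votes [vN56], and we erase the result when an inconsistency appears, an idea used against tampering in [IPSW06].

For $\ell\le k$, the circuit $\mathcal C_{\kappa,\ell}$ has three parts.

1. An input stage forms a string $z$ of $\ell$ coins followed by $k-\ell$ zeros, and makes $k$ copies of it.
2. Next come $k$ layers of $k$ *modules* each. A module is a consecutive run of gates. It computes a triple consisting of a flag, an argument and a value, and makes a copy of this triple for each module of the next layer.
   - A module in the first layer reads its copy of $z$ and computes $(1,z,f_\kappa(z))$. The key appears only in these modules, as constant gates.
   - A later module checks that its $k$ incoming triples all have flag $1$ and the same argument $z$. If so, it computes $(1,z,y)$, where $y$ is the bitwise majority of the incoming values. Otherwise it outputs all zeros.
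3. An output stage takes the value computed by one module of the last layer and copies each of its bits along a path of $L$ gates. Here $L$ is the number of gates in the first two parts.

We wire the circuit so that the gates computing flags and arguments read only each other and the input stage. The wiring does not depend on $\kappa$ or $\ell$.

Let $P_{\kappa,\ell}$ be the distribution of the $m=kL$ gates of the output stage in the clocked evaluation. If there are no faults, the output is $\mathrm{rep}(f_\kappa(z))$, where $\mathrm{rep}$ repeats each bit $L$ times.

**Lemma 22.** *There is a polynomial time algorithm that, given $\ell$ and at most $k$ oracle queries to $f_\kappa$, samples from a distribution within total variation distance $2^{1-k}$ of $P_{\kappa,\ell}$.*

*Proof.* Draw the coins and the faults; with fair random bits this can be done up to total variation distance $2^{-k}$. The probability of at least $k/2$ faults is at most $(2/s)^{k/2}\le2^{-k}$. We show that when there are fewer, the output can be computed exactly.

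The clock, the flags and the arguments do not depend on the key, so we can compute all of them. Call a module *clean* if no fault occurs at its gates or their clock bits. The clock is constant on a clean module, so the module either works correctly or outputs all zeros.

We claim that each clean module outputs either all zeros or a triple of the form $(1,z,f_\kappa(z))$. This is clear in the first layer. Suppose a later clean module has nonzero output. Then all its incoming triples have flag $1$ and the same argument $z$. More than half of them come from clean modules, and by induction these carry the value $f_\kappa(z)$. So the majority is $f_\kappa(z)$, which proves the claim.

Since there are $k$ layers, some layer consists entirely of clean modules. By the claim, we can recover its outputs from its flags and arguments with at most $k$ queries. The gates after this layer do not contain the key and read nothing from earlier layers, so we evaluate them directly. ∎

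The rest of the argument follows [MMS21], with Lemma 22 supplying the samples.

*Proof of Theorem 18.* Let $\mathcal I_k$ consist of all the $P_{\kappa,\ell}$. Since $m\ge s/2$, Lemma 21 gives the structural claims.

Consider a learner that uses $T\ge1$ samples, where $T$ is polynomial in $k$. Set $\ell=\lceil\log_2(k^2T)\rceil$, which is at most $k$ for large $k$. Given an oracle $f$, perform the following test.

1. Run the algorithm of Lemma 22 $T$ times, obtaining samples $x$.
2. Let $\mathcal N$ be the set of strings $\mathrm{rep}(f(z))$, over those $z\in\{0,1\}^\ell0^{k-\ell}$ that were not queried in step 1.
3. Draw $y\sim Q_x$, and accept if $y$ is within distance $(1/2-k^{-1/4})m$ of $\mathcal N$.

This test has polynomial size. If $f$ is a uniformly random function, the values used in step 2 are independent of $y$. The distance from $y$ to each of the corresponding strings is then a sum of $k$ independent variables in $[0,L]$ with mean $L/2$. By Hoeffding's inequality, the test accepts with probability at most $2^\ell e^{-2\sqrt k}=o(1)$. Hence it also accepts with probability $o(1)$ when $f=f_\kappa$ for a random key.

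For every key and every outcome of step 1,
$$P_{\kappa,\ell}(\mathcal N)\ge1-2/s-kT/2^\ell=1-o(1).$$
So if $p$ is the conditional probability of acceptance in step 3, then
$$W(Q_x,P_{\kappa,\ell})\ge(1-o(1)-p)\,(1/2-k^{-1/4})\,m .$$
The average of this over the key and step 1 is $(1/2-o(1))m$. Replacing the simulated samples with true ones changes the average by at most $2^{1-k}Tm$. Therefore the error is at least $(1/2-o(1))m$ for some key. ∎

## A Comparison Arguments for Glauber Dynamics

*Proof of Lemma 7.* Pass from $Y$ to $Y'$ by at most $R$ single flips inside $V$. By Cauchy–Schwarz,
$$(f(Y)-f(Y'))^2\le R\sum_{V'\subseteq V}\sum_{v\in V}\big(\nabla_vf(Y^{V'})\big)^2 .$$
One flip changes $\pi$ by a factor of at most $e^{2b(d+1)}$. So for each fixed $V'$, the distribution of $Y^{V'}$ is at most $\Lambda e^{2b(d+1)R}\pi$. Taking expectations gives the lemma. ∎

*Proof of Lemma 9.* No $V_j$ meets two sets at distance more than $R$. The spins on two such sets are therefore functions of disjoint collections of the $\xi_j$, which proves the first claim.

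A distribution whose atoms all have mass at least $1/R$ satisfies $\mathrm{Ent}(g^2)\le C_R\mathrm{Var}(g)$ for all $g$ [DS96, Theorem A.1]. Let $X^{[j]}$ be the configuration obtained by resampling $\xi_j$. By tensorization of entropy,
$$\mathrm{Ent}(f^2)\le C_R\sum_j\mathbb E\big(f(X)-f(X^{[j]})\big)^2 .$$
The configurations $X$ and $X^{[j]}$ agree outside $V_j$. Apply Lemma 7 with $\Lambda=1$, and use that each vertex lies in at most $R$ of the sets. This gives the log-Sobolev inequality. Restricting it to functions of a subset of the spins gives it for every marginal.

In the model and in each of its marginals, a spin takes either value with conditional probability at least $1/(1+e^{2b(d+1)})$ given the others. So the Dirichlet form of Glauber dynamics is at least $\Omega(1/n)\cdot\mathrm{Ent}(f^2)$. The chain is reversible with nonnegative eigenvalues, and every state has probability $e^{-O(n)}$. By [DS96, Section 3], its mixing time is $O(n\log\log(1/\pi_{\min}))=O(n\log n)$. ∎

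## B Encoding Local Interactions with Censored Spins

*Proof of Lemma 19.* For a nonempty set $T\subseteq[q]$, signs $\sigma\in\{-1,1\}^T$ and $w\ge0$, let
$$\psi(z)=\log\sum_{h\in\{0,1\}}\exp\Big(hw\Big(\sum_{i\in T}\sigma_iz_i-|T|+1\Big)\Big).$$
Writing $h$ as a $\pm1$ variable shows that $e^\psi$ is produced by one censored spin, with weights and biases $O(w)$.

The function $\psi$ differs from $w\cdot\mathbf 1[z_T=\sigma]$ by at most $\log2$. Its Fourier coefficient on $T$ is therefore within $\log 2$ of $2^{-|T|}w\prod_i\sigma_i$. This coefficient is continuous in $w$ and vanishes at $w=0$. Hence it can be given any prescribed value $a$, using a suitable $\sigma$ and some $w\le2^{|T|}(|a|+1)$.

Go through the nonempty sets $T$ in order of decreasing size. For each one, subtract from $\phi$ a function $\psi$ that cancels the current coefficient on $T$. This affects only the coefficients on subsets of $T$, so at the end a constant remains. There are $2^q-1$ steps and $q$ is fixed, so all coefficients and weights remain $O(\Lambda)$. ∎
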